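\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{The Cost of Forced Collisions in Multi-User MABs with Static User Dependent Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how cheaply $K$ users with user dependent rewards can find a good assignment of $M\ge K$ channels when they communicate only through collisions, which they can sense. To isolate this cost we take the rewards to be static (noiseless), so that a central controller has bounded regret. Let $T$ be the horizon, $\Delta\ge0$ a known lower bound on the gap, and $\tau=\min\{T,1/\Delta\}$. For $K\ge3$ and $\tau$ large in terms of $K$ and $M$, the minimax regret lies between $(K-2)\ln\ln\tau$ and $6(K-1)\ln\ln\tau$. For $K=2$ it is bounded. We also find the number of collisions needed by deterministic policies that know neither horizon nor gap and have worst-case regret $O(T^\gamma)$ for some $\gamma<1$. It is $O(1)$ for two users, $\Theta(\log\log\log T)$ for three users with a spare channel, and $\Theta(\log\log T)$ in every other case.
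\end{abstract}

\section{Introduction}

In uncoordinated spectrum access, the best assignment of channels depends on gains that are measured at different locations. No user can compute it alone, and there is no control channel. Since \cite{sic}, the standard remedy has been to send messages by colliding on purpose. Collisions destroy reward, so it is natural to ask how many are needed.

Magesh and Veeravalli \cite{mv} apply this remedy to user dependent rewards. Given a lower bound $\Delta$ on the normalized gap between the two best system rewards, their policy has regret $O(\log T)$, even with several optimal matchings. It has an exploration phase, in which each user estimates its own means, and a matching phase, in which these are transmitted digit by digit. The matching phases contribute a term of order $KM^3\log(1/\Delta)\log T/\log M$. The policy in \cite{metc} does not need $\Delta$. BEACON \cite{beacon} does not need it either, and has communication regret $\tilde O(K^2M\log T)$, the best bound we know of that allows ties. When all users have the same, distinct means, a bounded expected amount of communication suffices \cite{dpe}. The lower bounds with collision sensing surveyed in \cite{survey} are inherited from the centralized problem, so they do not show that the matching phase has any growing cost. The lower bound in \cite{liusellke} does concern decentralization, but for users that must avoid collisions.

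In this work, we study the matching phase on its own, by taking the rewards to be static. We show that for $K\ge3$ its cost can be reduced to order $K\log\log\min\{T,1/\Delta\}$ and no further (Theorem~\ref{th:regret}). A controller has bounded regret in this model, so decentralization has an unbounded price even with collision sensing. With a known horizon and rewards that lie within a known $\sigma$ of their means, the minimax regret for $K\ge3$ is $\Theta(\sigma\sqrt T+\log\log T)$ (Corollary~\ref{cor:noise}). The new term is therefore the leading one only when the noise is small.

We then count collisions. For static rewards and deterministic policies that know neither $T$ nor $\Delta$ and have worst-case regret $O(T^\gamma)$, $\gamma<1$, Theorems~\ref{th:upper}--\ref{th:four} give the optimal number for every fixed $K$ and $M$:
\begin{center}
\begin{tabular}{lc}
\hline
$K=2$ & $O(1)$\\
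$K=3$, $M\ge4$ & $\Theta(\log\log\log T)$\\
$K=M=3$, or $K\ge4$ & $\Theta(\log\log T)$\\
\hline
\end{tabular}
\end{center}
Randomization does not change the table, except possibly when $4\le K<M$. The middle row arises because two users with a spare channel can verify a relation between their data, colliding only if it fails. A pair of users then resembles a player in the number-on-forehead model of \cite{cfl}, who sees two of three inputs. The saving disappears if the spare channel is removed or, for deterministic policies, if a fourth user is added.

Several of our tools come from elsewhere. Encoding a message in the time of a single signal is classical \cite{santoro,silence,iw}. Repeated squaring of the precision is used for noiseless pricing in \cite{kl}, and batched elimination is studied in \cite{batched}. Testing a sum modulo a random prime is standard in communication complexity; see \cite{viola}. Our three-user policy adapts Behrend's spheres \cite{behrend} and the protocols for the Exactly-$N$ problem in \cite{cfl,lps}. The matching lower bound uses the corners theorem of \cite{corners}. The pruning step in Theorem~\ref{th:four} follows a two-party argument of \cite{iw}.

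\section{System Model}

There are $K\ge2$ users and $M\ge K$ channels. The users know $K$ and $M$, share a clock, and have IDs $1,\dots,K$. (Randomized users can obtain IDs at bounded expected cost \cite{dpe}.) In each slot every user picks a channel. A user $j$ that is alone on channel $m$ receives a reward in $[0,1]$ with mean $\mu_j(m)$, and colliding users receive zero. Each user observes only its own reward and whether it collided.

Except in Corollary~\ref{cor:noise}, rewards are \emph{static}, \textit{i.e.}, equal to their means. In the lower bounds, each user may be told its own means in advance. Hence the four theorems also hold for arbitrary reward distributions when users know their own means, which is the ideal outcome of an exploration phase. Policies are measurable. A randomized policy has a random seed, which may be shared in the lower bounds.

For a joint action $\ba\in[M]^K$, let $J(\ba)$ be the sum of $\mu_j(a_j)$ over the users that do not collide. A matching is a joint action without collisions. Let $J_1$ be the largest value of a matching and $J_2$ the largest value below $J_1$, with $J_2=-\infty$ if there is none. The \emph{loss} of $\ba$ is $J_1-J(\ba)$. The regret $R_\mu(T)$ is the expected total loss in $T$ slots. With the gap normalized as in \cite{mv}, define
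$$R^*(T,\Delta)=\inf_{\text{policies}}\ \sup_{\mu:\ (J_1-J_2)/(2M)\ge\Delta}R_\mu(T).$$
Here the policy may be randomized and may depend on $T$ and $\Delta$. We allow $\Delta=0$ and put $\tau=\min\{T,1/\Delta\}$. A controller learns $\mu$ in $M$ slots, so its regret is at most $KM$.

A policy is \emph{efficient} if there are $c>0$ and $\gamma\in(0,1)$ such that $R_\mu(T)\le cT^\gamma$ for all $\mu$ and all $T$. Let $C(T)$ be the supremum over $\mu$ of the expected number of slots up to $T$ that contain a collision.

Implied constants may depend on $K$ and $M$, and in the collision lower bounds on $c$ and $\gamma$. We do not optimize them, and our policies enumerate all matchings.

\section{Algorithm}

Every policy below begins with $M$ round-robin slots, in which the users learn their own rewards. The users then keep a common \emph{home} matching, initially $a_j=j$. A user stays on its home channel unless stated otherwise.

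A \emph{frame of order $b$} consists of $2^b$ slots and carries $b$ bits from one user to another. The sender visits the receiver's home in the slot indexed by the message. If the home matching has loss $\delta$, the frame costs one collision and regret at most $2+2^b\delta$. To \emph{publish} a message is to send it to all other users. Publishing $O(b)$ bits takes $O(1)$ frames.

In an \emph{exchange at precision $n$}, each user $j$ publishes $\lfloor2^n\mu_j(m)\rfloor$ for all $m$. For a matching $\ba$, write $\hat J(\ba)=\sum_j\lfloor2^n\mu_j(a_j)\rfloor$, so that
\begin{equation}\label{eq:round}
2^nJ(\ba)-K<\hat J(\ba)\le2^nJ(\ba).
\end{equation}
Ties between matchings are broken lexicographically.

The simplest policy is \textsc{Double}. In epoch $\ell=1,2,\dots$ it runs an exchange at precision $2^{\ell+1}$ with frames of order $2^\ell$, and makes the maximizer of $\hat J$ the new home.

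The policy \textsc{Fingerprint} (Algorithm~\ref{alg:fp}) runs an exchange only after detecting that its candidate matchings can be told apart. Call an integer vector $D=(D_1,\dots,D_d)$ \emph{small} if all $|D_i|<K$, and let
$$\phi(D)=\sum_{i=1}^d D_i(4K2^n)^i .$$
This map is linear, and it is injective on vectors with all $|D_i|\le K2^n$.

\begin{algorithm}[t]
\caption{\textsc{Fingerprint}}\label{alg:fp}
\textbf{Initialization}: Let $S$ be the set of all matchings.\\
\For{$\ell=1,2,\dots$}{
Use frames of order $b_\ell=2\lceil1.4^\ell\rceil$ and precision $n=2b_\ell$. List $S$ as $\ba^0,\dots,\ba^d$ and take $\ba^0$ as home.\\
\textbf{Stopping}: If $2^{-b_\ell}\le\Delta$, run an exchange and play the maximizer of $\hat J$ forever.\\
\textbf{Test}: Let $D_i=\hat J(\ba^i)-\hat J(\ba^0)$. Then $\phi(D)$ is a sum of $K$ integers, one known to each user. User 1 draws a uniform prime $p<2^{b_\ell/2}$. For $j=1,\dots,K-1$, user $j$ sends $p$ and the partial sum modulo $p$ to user $j+1$ in one frame.\\
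\textbf{Verdict}: User $K$ accepts if $\phi(D)\equiv\phi(D')\pmod p$ for some small $D'$. In the next $K-1$ slots it visits the other users if it rejects, and stays home if it accepts.\\
\textbf{Update}: On rejection, run an exchange and delete from $S$ every $\ba$ with $\hat J(\ba)\le\max_S\hat J-K$.
}
\end{algorithm}

The policy \textsc{Sphere} is for $K=3$ and $M\ge4$. It compares two matchings $\ba,\ba'$ through the numbers $x_j=\mu_j(a_j')-\mu_j(a_j)$, whose sum is $s=J(\ba')-J(\ba)$. Given an integer $q$, put $B=2^q$ and, for $1\le i\le q^3$,
\begin{align*}
f_{j,i}&=B^ix_j-\lfloor B^ix_j\rfloor,\\
v_{j,i}&=\lfloor B^ix_j\rfloor-B\lfloor B^{i-1}x_j\rfloor\in\{0,\dots,B-1\}.
\end{align*}
The comparison is Algorithm~\ref{alg:sphere}. Epoch $\ell$ uses $q=q_\ell$, where $q_1=3$ and $q_{\ell+1}=\lfloor q_\ell^{4/3}\rfloor$. The users start with $\ba$ equal to the home matching and compare it with every matching $\ba'$ in turn. They replace $\ba$ by $\ba'$ whenever the output is positive. At the end of the epoch, $\ba$ becomes the home.

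\begin{algorithm}[t]
\caption{Comparison in \textsc{Sphere}, with frames of order $q^3$}\label{alg:sphere}
\textbf{Carries}: Publish $\lfloor x_j\rfloor$ and all $\lfloor8f_{j,i}\rfloor$. Set $\hat c_0=-\sum_j\lfloor x_j\rfloor$. For $i\ge1$, let $\hat c_i$ be $\frac18\sum_j\lfloor8f_{j,i}\rfloor$ rounded to the nearest integer (halves up).\\
\textbf{Norms}: Put $u_{1,i}=v_{1,i}-B\hat c_{i-1}+\hat c_i$, $u_{2,i}=v_{2,i}$ and $u_{3,i}=v_{3,i}$. Cut the indices into $q^2$ consecutive blocks of length $q$. For each block, user $j$ has a vector $\mathbf u_j\in\mathbb Z^q$ and publishes $\|\mathbf u_j\|^2$.\\
\textbf{Checks}: For each pair $j<k$, with third user $l$, and each block in order, use $B^q$ slots indexed by $\mathbf z\in\{0,\dots,B-1\}^q$. User $k$ visits the home of $j$ in slot $\mathbf z=\mathbf u_k$. User $j$ moves to a spare channel in the slots with $\|\mathbf u_j+\mathbf z\|^2=\|\mathbf u_l\|^2$. After its first collision, a pair stays home for its remaining blocks.\\
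\textbf{Output}: Each pair publishes the block in which it collided, if any. If there is none, output $0$. Otherwise, publish the three vectors of the earliest such block and output the first nonzero entry of their sum.
\end{algorithm}

Finally, the policy \textsc{Pair} is for $K=2$. The users publish their best channels and, if these differ, play them forever. Otherwise let $m$ be the common best channel, $m_j$ the second best channel of user $j$, and $d_j=\mu_j(m)-\mu_j(m_j)$. Round $i=1,2,\dots$ has two slots and uses the $i$th binary digits of $d_1$ and $d_2$, with $1=0.11\ldots$ In the first slot, user 1 plays $m$ if its digit is 1, and user 2 plays $m$ if its digit is 0. In the second slot, 0 and 1 exchange roles. A user that does not play $m$ plays $m_j$. After a round with a collision, the user whose digit was 1 takes $m$ forever and the other takes its second best channel.

\section{Regret Analysis}

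All our lower bounds use one family of instances. Let $\eta=1/(10K)$, $\kappa=\eta/K^2$ and $3\le k\le K$. An \emph{input} $x\in[-K,K]^k$ defines the \emph{$k$-cycle instance}
\begin{align*}
\mu_j(j)&=1-\eta &&(j\le K),\\
\mu_j(j^+)&=1-\eta+\kappa x_j &&(j\le k),
\end{align*}
where $j^+=j+1$ for $j<k$ and $k^+=1$. All other means are zero. Users $j>k$ are called \emph{passive}.

Only two joint actions give every user a positive reward. In \emph{stay}, each user $j$ plays $j$. In \emph{shift}, the users $j\le k$ play $j^+$ instead. The value of shift minus that of stay is $\kappa s(x)$, where $s(x)=\sum_jx_j$. A slot with any other joint action is a \emph{fault}. It has loss at least $1-2\eta$, which exceeds $\kappa|s(x)|$.

Fix the seed of a policy. The next action of a user is then determined by its own means and the slots in which it has collided. By induction on time, the inputs that produce a given sequence of joint actions form a product set.

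Let $\Lambda_t(x)$ be the total loss on $x$ in the first $t$ slots. Put $\psi_t(x)=1$ if user 1 plays channel 2 in at most half of these slots, and $\psi_t(x)=-1$ otherwise. If user 1 acts identically on $x$ and $y$ up to time $t$, then
\begin{equation}\label{eq:wrong}
\psi_t(x)s(y)>0\ \Longrightarrow\ \Lambda_t(y)\ge\kappa|s(y)|\,t/2,
\end{equation}
because on $y$ that user is off its optimal channel at least half the time.

\begin{theorem}\label{th:regret}
Let $3\le K\le M$ and let the rewards be static. There is $\tau_0(K,M)$ such that, for $\tau\ge\tau_0$,
$$(K-2)\ln\ln\tau\le R^*(T,\Delta)\le6(K-1)\ln\ln\tau .$$
The lower bound holds even if the optimal matching is promised to be unique.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Put $\nu=K-2$, $N=\lfloor\kappa\tau/(4M)\rfloor\le T$ and $L=\ln N$. Use the $K$-cycle. Draw $x_1,\dots,x_{K-1}$ independently and uniformly from $G=\{1/N,2/N,\dots,1\}$, and choose $x_K$ so that $s(x)=1/(2N)$.

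For $2\le j\le K-1$ and an integer $h\ne0$ with $x_j+h/N\in G$, let $x^{j,h}$ be $x$ with $h/N$ added to coordinate $j$. Then $s(x^{j,h})$ has the sign of $h$ and absolute value at least $|h|/(2N)$. All the instances $x$ and $x^{j,h}$ have a unique optimum and satisfy $J_1-J_2\ge\kappa/(2N)\ge2M\Delta$. We may assume that the policy has regret at most $L$ on each of them, since otherwise we are done.

\begin{enumerate}
\item \emph{The history locates each coordinate.} Fix $t\le N$. Let $g_j$ be the number of $h$ with sign $\psi_t(x)$ for which $x^{j,h}$ produces the same joint actions as $x$ up to time $t$. By \eqref{eq:wrong},
$$g_j\le\sum_h\frac{4N}{\kappa|h|t}\,\Lambda_t(x^{j,h}).$$
Since $\sum_h1/|h|\le4L$, we get $\E g_j\le16NL^2/(\kappa t)$. Let $Q=NL^4/t\ge1$. By Markov's inequality, all $g_j<Q$ with probability $1-O(L^{-2})$.

\item \emph{The faults must carry this information.} The \emph{fault record} $r_t$ lists the faults up to time $t$ and the joint actions played in them. For a fixed seed, the data
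$$(r_t,\ x_1,\ g_2,\dots,g_{K-1})$$
determine $x$. Indeed, every collision is a fault, so $r_t$ and $x_1$ determine the actions of user 1. Outside the faults, these distinguish stay from shift. We thus know all joint actions, the sign $\psi_t(x)$, and the product set $\prod_jX_j$ of inputs with this history. For $2\le j\le K-1$, the coordinate $x_j$ is the point of $X_j\cap G$ with exactly $g_j$ points of that set beyond it in direction $\psi_t(x)$. The value of $s(x)$ then gives $x_K$.

Give a record $r$ the weight $w(r)=\prod_u(M^KLu)$, where $u$ ranges over its slots. Then
$$\sum_r\frac1{w(r)}\le\prod_{u\le N}\Big(1+\frac1{Lu}\Big)\le e^2,$$
so at most $e^2D$ records have weight at most $D$. Hence the number of $x$ with $w(r_t)\le(t/L^7)^\nu$ and all $g_j<Q$ is at most
$$e^2(t/L^7)^\nu N(2Q)^\nu=e^2(2/L^3)^\nu N^{K-1}.$$
By part 1 and a union bound, with probability $1-O(1/L)$,
\begin{equation}\label{eq:weight}
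w(r_t)>(t/L^7)^\nu
\end{equation}
for every power of two $t\le N$.

\item \emph{Each fault carries little.} Assume \eqref{eq:weight}. Let $t_1<\dots<t_n$ be the faults up to time $N$, and put $t_{n+1}=N+1$. Let $W_i$ be the natural logarithm of the weight of the first $i$ faults. Applying \eqref{eq:weight} to the largest power of two below $t_{i+1}$ gives
$$\ln t_{i+1}\le W_i/\nu+\ln(2L^7),$$
which also holds if $t_{i+1}=1$. Put $\lambda=\ln(2M^KL^8)$ and $V_i=W_i/\nu+\lambda$. For $i<n$ we have $W_{i+1}\le W_i+V_i$, so $V_{i+1}\le(1+1/\nu)V_i$. Also $V_0=\lambda$ and $V_n\ge L$. Therefore
$$n\ge\frac{\ln(L/\lambda)}{\ln(1+1/\nu)}\ge(\nu+0.4)\ln(L/\lambda),$$
where we used $\ln(1+1/\nu)\le1/\sqrt{\nu(\nu+1)}$.
\end{enumerate}
Each fault costs at least $1-2\eta$, and $2\eta(\nu+0.4)\le0.2$. The average regret is thus at least $(\nu+0.2-o(1))\ln\ln\tau$.
\end{proof}

\begin{proof}[Proof of the upper bound]
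We analyze \textsc{Fingerprint}. By \eqref{eq:round}, an optimal matching is never deleted. A matching chosen at stopping has loss less than $K2^{-n}<2M\Delta$, so it is optimal. Apart from the first $M$ slots, the regret has two parts.
\begin{enumerate}
\item \emph{Collisions.} Epoch $\ell\ge2$ begins only if $2^{b_{\ell-1}}\le\tau$. Hence there are at most $\ln\ln\tau/\ln1.4+O(1)$ epochs. An accepting epoch has $K-1$ collisions, each adding at most 2 to the loss of the home matching. In a rejecting epoch $D$ is not small, so $S$ shrinks. There are thus at most $M^K$ rejecting or stopping epochs, with $O(1)$ collisions each.

\item \emph{Loss of the home matching.} Let $\delta_\ell$ be the largest loss in $S$ at the start of epoch $\ell$, with $\delta_\ell=0$ after the stopping epoch. This part is $O(\sum_\ell\varepsilon_\ell)$, where $\varepsilon_\ell=2^{b_\ell}\E\delta_\ell$.

If $D$ is not small but is accepted, then $p$ divides one of $O(1)$ nonzero integers of $O(b_\ell)$ bits. There are $\Omega(2^{b_\ell/2}/b_\ell)$ choices of $p$, so this has conditional probability $O(b_\ell^22^{-b_\ell/2})$. In every other case, the values of $\hat J$ on the surviving set differ by less than $2K$, and \eqref{eq:round} gives $\delta_{\ell+1}\le3K2^{-2b_\ell}$. Always $\delta_{\ell+1}\le\delta_\ell$. Since $b_{\ell+1}\le1.4b_\ell+2$,
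$$\varepsilon_{\ell+1}\le12K2^{-0.6b_\ell}+O(b_\ell^22^{-0.1b_\ell})\,\varepsilon_\ell .$$
The coefficient of $\varepsilon_\ell$ is at most $1/2$ after $O(1)$ epochs, so $\sum_\ell\varepsilon_\ell=O(1)$.
\end{enumerate}
The regret is at most $(2/\ln1.4)(K-1)\ln\ln\tau+O(1)$, and $2/\ln1.4<5.95$.
\end{proof}

\begin{corollary}\label{cor:noise}
Let $3\le K\le M$. Suppose that the rewards are i.i.d.\ over time and lie within $\sigma\in[0,1]$ of their unknown means. If $T$ and $\sigma$ are known and no gap is promised, the minimax regret is $\Theta(\sigma\sqrt T+\log\log T)$, uniformly in $\sigma$. A controller achieves $O(\sigma\sqrt T+1)$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:regret} gives the lower bound $\Omega(\log\log T)$. For the other term, take the cycle with $x=0$ and add $\pm\kappa\sigma$ to the reward of user 1 on channel 2. Let the plus sign have probability $\frac12+\frac1{8\sqrt T}$ in one instance and $\frac12-\frac1{8\sqrt T}$ in another. By Pinsker's inequality, the two laws of the history are within $1/2$ in total variation. The optima differ and the gaps are $\kappa\sigma/(4\sqrt T)$, so one instance has regret $\Omega(\sigma\sqrt T)$.

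For the upper bound, let $\epsilon=\max\{\sigma,1/T\}$. Run \textsc{Double} on the first samples until they are published to accuracy $\epsilon$. This takes $O(\log\log T)$ epochs and $O(1/\epsilon)$ slots. Measured by the samples, each epoch costs $O(1)$ by \eqref{eq:round}, and the true loss is larger by at most $2K\sigma$ per slot. Let $S$ consist of the matchings whose estimated value is within $4K\epsilon$ of the best. It contains an optimum, and its members have loss at most $8K\epsilon$. If $\sigma\le1/T$, play one of them to the end.

Otherwise put $\lambda_i=1.5^i$ and $t_i=\lceil Te^{-\lambda_i}\rceil$, and let $I=O(\log\log T)$ be least with $e^{\lambda_I}\ge\sqrt T$. For $i=I,\dots,0$, play each member of $S$ for $t_i$ slots. Publish the sample averages to accuracy $T^{-2}$, with a home in $S$ and frames of order $\lceil\frac14\log_2T\rceil$. Delete the matchings estimated more than $2\zeta_i$ below the best, where $\zeta_i=K\sigma(1+2\sqrt{\lambda_i})/\sqrt{t_i}$. After batch $0$, play any survivor.

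The frames cost $O(1+\sigma T^{1/4})$ per batch, and the first batch costs $O(\sigma\sqrt T)$. By Hoeffding's inequality, the largest estimation error $Z_i$ in batch $i$ satisfies
$$P\big(Z_i>K\sigma(1+\sqrt{2z})/\sqrt{t_i}\big)\le2M^Ke^{-z}.$$
In that batch, $\max_SJ$ drops by at most $2Z_i\mathbf 1\{Z_i>\zeta_i\}$. By the Cauchy--Schwarz inequality, this drop costs $O(\sigma\sqrt Te^{-\lambda_i/2})$ in expectation over $T$ slots. The survivors are within $2\zeta_i+2Z_i$ of $\max_SJ$. Playing them in the next batch, or to the end if $i=0$, costs a further $O(\sigma\sqrt{T\lambda_i}\,e^{-\lambda_i/6})$. Both series sum to $O(\sigma\sqrt T)$. A controller follows the same plan without any frames.
\end{proof}

\section{Collision Analysis}

\begin{theorem}\label{th:upper}
For static rewards, the following deterministic policies use neither $T$ nor $\Delta$, and their bounds hold uniformly in $\mu$.
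\begin{enumerate}
\item For all $K\le M$, \textsc{Double} has $O(\log\log T)$ regret and collisions.
\item For $K=2$, \textsc{Pair} has $O(1)$ regret and collisions.
\item For $K=3$ and $M\ge4$, \textsc{Sphere} has $O(\log\log\log T)$ collisions and regret $2^{O((\log T)^{2/3})}=T^{o(1)}$.
\end{enumerate}
In particular, all three are efficient.
\end{theorem}

\begin{proof}
1) By \eqref{eq:round}, the home in epoch $\ell$ has loss $O(2^{-2^\ell})$. Each epoch has $O(1)$ frames of $2^{2^\ell}$ slots and so costs $O(1)$. Only $O(\log\log T)$ epochs begin by time $T$.

2) Distinct best channels form an optimal matching. Otherwise one of $(m,m_2)$ and $(m_1,m)$ is optimal, and their values differ by $d_1-d_2$. If the first $i$ digits agree, round $i$ plays each of them once, with no collision and loss $|d_1-d_2|\le2^{-i}$. At the first disagreement, the users collide on $m$. The user with digit 1 has a margin at least as large as the other's, so the final matching is optimal.

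3) Let $c_i=-\sum_j\lfloor B^ix_j\rfloor$ and $e_i=\hat c_i-c_i$, so that $e_0=0$. For $i\ge1$ we have $B^is=\sum_jf_{j,i}-c_i$ and $|\sum_jf_{j,i}-\hat c_i|\le\frac38+\frac12$. Also $\sum_jv_{j,i}=Bc_{i-1}-c_i$. Hence
\begin{equation}\label{eq:carry}
|B^is-e_i|<1,\qquad \sum_ju_{j,i}=e_i-Be_{i-1}.
\end{equation}
If all the sums $\sum_ju_{j,i}$ vanish, then all $e_i=0$ and $|s|<B^{-q^3}=2^{-q^4}$. Otherwise the first nonzero sum equals the integer $e_i$, which by \eqref{eq:carry} has the sign of $s$.

A pair $j<k$ that checks a block avoids a collision exactly when $\|\mathbf u_j+\mathbf u_k\|^2=\|\mathbf u_l\|^2$. By the identity
$$\|\mathbf u_1+\mathbf u_2+\mathbf u_3\|^2=\sum_{j<k}\|\mathbf u_j+\mathbf u_k\|^2-\sum_j\|\mathbf u_j\|^2,$$
the three equalities hold together if and only if $\mathbf u_1+\mathbf u_2+\mathbf u_3=0$. The earliest block with a collision is therefore the first block with a nonzero sum. So a nonzero output has the sign of $s$, and the output $0$ implies $|s|<2^{-q^4}$.

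During an epoch, $J(\ba)$ never decreases, and at some point $\ba$ is compared with an optimal matching. The home in epoch $\ell+1$ thus has loss at most $2^{-q_\ell^4}\le2^{-q_{\ell+1}^3}$, and every frame costs $O(1)$.

Since $|u_{j,i}|=O(B)$, each squared norm has $O(q)$ bits. A comparison therefore publishes $O(q^3)$ bits, in $O(1)$ frames. Its checks take $3q^22^{q^2}$ slots and cause at most three collisions. So each epoch has $O(1)$ collisions. Its checks start only after at least $2^{q_\ell^3}$ slots, and $\log q_\ell$ grows geometrically. Hence $O(\log\log\log T)$ epochs begin by time $T$, and all checks made by then have $q\le(\log_2T)^{1/3}$. Both bounds follow.
\end{proof}

The next proof uses three results from additive combinatorics. In them, $c_0,A_0>0$ are absolute constants.

\emph{Corners} \cite[Theorem 1.1]{corners}. Let $Z$ be a finite abelian group. Every subset of $Z^2$ of density greater than $\exp(-c_0(\log|Z|)^{1/600})$ contains points $(i_1,i_2)$, $(i_1+h,i_2)$, $(i_1,i_2+h)$ with $h\ne0$.

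\emph{Balog--Szemer\'edi--Gowers} \cite[Section 2.5]{taovu}. Let $\Gamma_1,\Gamma_2$ be subsets of an abelian group, each of size at most $n$. Suppose that some set of at least $\alpha n^2$ pairs in $\Gamma_1\times\Gamma_2$ has at most $2n$ distinct sums. Then there are $\Gamma_j'\subseteq\Gamma_j$ with $|\Gamma'_j|\ge\beta n$ and $|\Gamma_1'+\Gamma_2'|\le n/\beta$, where $\beta=(\alpha/2)^{A_0}$.

\emph{Pl\"unnecke} \cite[Section 6.5]{taovu}. For finite nonempty subsets of an abelian group, $|X+Y|\le\lambda|Y|$ implies $|X+X+X|\le\lambda^3|Y|$.

\begin{theorem}\label{th:three}
Let $3\le K\le M$. Every efficient policy, randomized or not, has $C(T)=\Omega(\log\log\log T)$. If $M=K$, it has $C(T)=\Omega(\log\log T)$.
\end{theorem}

\begin{proof}
Use the 3-cycle, with $x_1,x_2$ independent and uniform on $[0,1)$ and $x_3=-x_1-x_2$. Now let $r_t$ list only the slots up to $t$ that contain a collision, with their joint actions. Give it the weight $w(r)=\prod_u(2M^Ku^2)$, over its slots $u$. Then $\sum_r1/w(r)\le\prod_{u\ge1}(1+\frac1{2u^2})<3$, so at most $3D$ records have weight at most $D$.

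For an integer $D\ge16$ and a large integer constant $A$, let $n=\lceil\exp((\ln D)^A)\rceil$ in general and $n=D^A$ if $M=K$. Put $t=t(D)=\lceil(4cn^4D/\kappa)^{1/(1-\gamma)}\rceil$. We claim that
\begin{equation}\label{eq:claim}
P\big(w(r_{t(D)})\le D\big)\le2/D.
\end{equation}

\begin{enumerate}
\item \emph{Reduction to a dense set.} Let $\xi_1,\xi_2$ be independent and uniform on $[0,1)$. For integers $0\le i_1,i_2<n$ and $0\le i_3\le2n-2$, define the grid input
$$x(i_1,i_2,i_3)=\tfrac1n(i_1+\xi_1,\ i_2+\xi_2,\ -i_3-\xi_1-\xi_2).$$
Its sum is $(i_1+i_2-i_3)/n$. Our random input has the law of the \emph{tie} $x(i_1,i_2,i_1+i_2)$ for a uniform pair $(i_1,i_2)$.

Call a choice of $\xi_1,\xi_2$ and the seed \emph{exceptional} if at least $n^2/D$ ties have $w(r_t)\le D$. For such a choice, there is a set $E$ of at least $\alpha n^2$ pairs, $\alpha=1/(6D^2)$, whose ties share one record $r$ and one sign $\psi=\psi_t$. Parts 2 and 3 find a grid input $y$ with $\psi s(y)\ge1/n$ on which user 1 acts, up to time $t$, as on one of these ties.

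By \eqref{eq:wrong}, the sum of $\Lambda_t$ over all grid inputs is then at least $\kappa t/(2n)$. The expectation of this sum is at most $2n^3ct^\gamma$. By Markov's inequality, a choice is exceptional with probability at most $1/D$, which gives \eqref{eq:claim}.

\item \emph{Finding $y$ in general.} By averaging, there is $z\in\mathbb Z^2$ such that $E'=E\cap(z-E)$ has at least $\alpha^2n^2/4$ points. For $A$ large, the corners theorem in $\mathbb Z_{2n}$ gives points $(i_1,i_2)$, $(i_1+h,i_2)$, $(i_1,i_2+h)$ in $E'$. They form a corner in $\mathbb Z^2$ too, since all coordinates lie in $[0,n)$. The map $p\mapsto z-p$ preserves $E'$ and negates $h$, so we may assume $\psi h<0$.

Take $y=x(i_1,i_2,i_1+i_2+h)$, which has $s(y)=-h/n$. Any two users have the same means in $y$ as in one of the three ties. Suppose that the run on $y$ has followed $r$ so far. In the next slot, each user acts as in any of these ties in which it has the same means. If the slot is in $r$, the listed joint action is played. If not, no two users collide, because they do not collide in their common tie. By induction, $y$ has record $r$, as required.

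\item \emph{Finding $y$ when $M=K$.} For $j\le3$, let $I_j$ be the set of values of $i_j$ among the ties of $E$. For $i\in I_j$, the record $r$ determines the actions of user $j$ with index $i$. Let $F_j(i)\in\mathbb F_2^{[M]\times[t]}$ indicate the channel it occupies in each slot.

In a slot outside $r$, every channel is occupied exactly once. In a slot of $r$ the joint action is fixed, and the actions of passive users depend only on $r$. Hence $F_1(i_1)+F_2(i_2)+F_3(i_1+i_2)$ is constant on $E$. Put
$$\Gamma_j=\{(i,F_j(i)):i\in I_j\}\subset\mathbb Z\times\mathbb F_2^{[M]\times[t]}.$$
The pairs of $\Gamma_1\times\Gamma_2$ indexed by $E$ have at most $2n$ sums. The Balog--Szemer\'edi--Gowers and Pl\"unnecke theorems give $\Gamma\subseteq\Gamma_1$ with $|\Gamma|\ge\beta n$ and $|\Gamma+\Gamma+\Gamma|\le\beta^{-6}n$.

For indices $i,i'$ of points of $\Gamma$, this triple sumset contains $(i+2i',F_1(i))$. If $F_1$ were injective, these $|\Gamma|^2$ elements would be distinct. That would force $n\le\beta^{-8}$, which is false for $A$ large. So $F_1(i_1)=F_1(i_1')$ for distinct $i_1,i_1'\in I_1$, which we name so that $\psi(i_1'-i_1)>0$. Pick $(i_1,i_2)\in E$ and take $y=x(i_1',i_2,i_1+i_2)$. By induction on the slots, $y$ produces the same joint actions as the tie at $(i_1,i_2)$.

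\item \emph{Counting collisions.} By \eqref{eq:claim}, with probability at least $3/4$ we have $w(r_{t(D)})>D$ for every power of two $D\ge16$. On this event, let $w_i$ be the weight of the first $i$ collisions, and choose such a $D$ in $[16w_i,32w_i)$. Another collision occurs by time $t(D)$, so $w_{i+1}\le2M^Kw_i\,t(D)^2$.

With $V_i=\ln(32w_i)$, this gives $V_{i+1}\le V_i^{O(1)}$ in general and $V_{i+1}=O(V_i)$ if $M=K$. The $i$th collision occurs by time $w_i$, and both bounds follow.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{th:four}
Let $4\le K\le M$. Every efficient deterministic policy has $C(T)=\Omega(\log\log T)$.
\end{theorem}

\begin{proof}
Use the 4-cycle. Given a measurable $H\subseteq[0,1]$ and offsets with $o_1+o_2=o_3+o_4$, the \emph{box} over $H$ consists of the inputs
$$x=(o_1+h_1,\ o_2+h_2,\ -o_3-h_3,\ -o_4-h_4),\quad h_j\in H.$$
Here $s(x)=h_1+h_2-h_3-h_4$. We construct nested boxes such that all inputs of box $i$ have the same first $i$ collision slots $t_1<\dots<t_i$, with the same joint actions in them. The set $H$ of box $i$ will have Lebesgue measure at least $\rho_i$. Start with $H=[0,1]$, zero offsets, $\rho_0=1$ and $t_0=0$. Given box $i$, let $t$ be the least positive integer with $\kappa\rho_it/8>ct^\gamma$, and put $\theta=\rho_i/(2M^4t)$.

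\begin{enumerate}
\item \emph{Pruning.} For $h\in H$ and $t_i<u\le t$, let $f(h,u)\in[M]^4$ list the channels that users $1,\dots,4$ would choose in slot $u$, each with parameter $h$, had there been no collision after $t_i$. Call a set $\{h:f(h,u)=\ba\}$ a \emph{cell} of slot $u$. There are at most $M^4t$ cells. While some cell meets the current set in a nonempty set of measure less than $\theta$, delete that intersection. Each cell is deleted at most once. The remaining set $H^*$ thus has measure at least $\rho_i/2$, and its nonempty intersections with cells have measure at least $\theta$.

\item \emph{A collision is forced.} Choose $h,h'\in H^*$ with $h'-h\ge\rho_i/4$. The parameters $(h,h',h,h)$ and $(h,h,h',h)$ give the sums $\pm(h'-h)$. If neither input had a collision in $(t_i,t]$, user 1 would act identically on them up to time $t$. By \eqref{eq:wrong}, one would have regret at least $\kappa\rho_it/8>ct^\gamma$, a contradiction. So there is a first slot $t_{i+1}\in(t_i,t]$ in which some input of the box over $H^*$ has a collision. All inputs of that box follow $f$ through this slot.

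\item \emph{Restoring a box.} Take such an input and two users that collide. Let $X$ and $Y$ be the intersections with $H^*$ of the cells of slot $t_{i+1}$ containing their parameters. For a passive user, take any cell of that slot that meets $H^*$. Label each of the users $1,\dots,4$ with $X$ or $Y$, so that the colliding users keep their sets and each of $\{1,2\}$ and $\{3,4\}$ gets both labels. All inputs with parameters in the assigned sets have the same joint action in slot $t_{i+1}$, and it contains a collision.

Since $\int_{-1}^1|X\cap(Y-z)|\,dz=|X||Y|\ge\theta^2$, some $z$ gives a set $H'=X\cap(Y-z)$ of measure at least $\rho_{i+1}=\theta^2/2$. Add $z$ to the offsets of the two users labelled $Y$. This preserves $o_1+o_2=o_3+o_4$, and the box over $H'$ is box $i+1$.
\end{enumerate}
At each step $t\le(2/\rho_i)^{O(1)}$, so $\ln(2/\rho_{i+1})=O(\ln(2/\rho_i))$. Hence $t_i\le\exp(\exp(O(i)))$, and every input of box $i$ has $i$ collisions by that time.
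\end{proof}

\section{Conclusion}

For static rewards and at least three users, the cost of the matching phase of \cite{mv} can be brought down to order $K\log\log\min\{T,1/\Delta\}$, and no policy does better. The number of collisions needed by efficient deterministic policies has one of three orders, determined by the number of users and the presence of a spare channel. Two questions remain open. One is the exact constant in Theorem~\ref{th:regret}. The other is the number of collisions for randomized policies with $4\le K<M$, which our results place between $\log\log\log T$ and $\log\log T$.

\end{document}
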